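\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge 0}}
\newcommand{\vp}{\varphi}
\newcommand{\pM}{\vp_{\max}}
\newcommand{\pmin}{\vp_{\min}}
\newcommand{\fM}{f_{\max}}
\newcommand{\gM}{g_{\max}}
\newcommand{\gm}{g_{\min}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short feasibility proof for derivative-free\\
sample-and-hold funnel control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanza's sample-and-hold controller tracks a reference with prescribed
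performance using output samples only. It applies to nonlinear systems with
relative degree two, positive definite input gain and stable internal
dynamics, started on the reference. We give a short, self-contained proof of
its feasibility. The dynamics are tested against a single vector, the
midpoint between a supposed exit point and the last sample before it, and one
inequality between gain and sampling time replaces the original conditions.
The original statement needs two corrections, as counterexamples show: the
initial velocity error must be restricted, and the parameter bounds lack a
factor equal to the activation threshold. Our theorem contains the corrected
statement and also admits smaller gains.
\end{abstract}

\section{Introduction}
The problem studied here is to make the output $y$ of an uncertain nonlinear
system of relative degree two track a reference $y_\rf$, subject to three
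requirements:
\begin{enumerate}[label=(\roman*)]
\item the error $y-y_\rf$ stays inside a prescribed funnel at all times;
\item the controller has no access to $\dot y$;
\item the controller reads $y$ only at the times $k\tau$ and holds the input
constant in between.
\end{enumerate}

Funnel control meets (i), see \citet{Hackl13} and \citet{BIR21}.
Requirement (ii) can be added by means of pre-compensators \citep{BR18},
high-gain observers \citep{CK19} or input filters \citep{DSB25}. For
Euler--Lagrange systems with continuous measurements, \citet{PJ26} use a
difference quotient instead. Requirements (i) and (iii) are met by the
controller of \citet{LDW24}, which samples the output derivatives as well;
see also \citet[Sec.~5.1]{Den26}.

All three requirements are addressed by \citet[Thm.~4.1]{Lanza24}, and that
theorem is our subject.\footnote{Statements and formulas of \citet{Lanza24}
are quoted from the arXiv text. We have not compared it with the proceedings
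version.} The original proof is the only one known to us. It imports two
lemmas from \citet{LDW24}, bounds the sampled feedback signal, and proceeds
by induction over the sampling intervals. On each interval it runs two
different contradiction arguments, one below and one above an activation
threshold $\lambda$. This leads to three bounds on $\tau$.

The proof below considers only the first time $T$ at which an auxiliary error
$e_2$ reaches the unit sphere. Let $t_k$ be the last sampling time before
$T$, and let $z$ be the midpoint of $e_2(t_k)$ and $e_2(T)$. Then
\begin{equation}\label{eq:mid}
\|e_2(T)\|^2-\|e_2(t_k)\|^2=2\int_{t_k}^T\ip{z}{\dot e_2(t)}\,\mathrm dt .
\end{equation}
The left-hand side is positive. But $z$ is close both to the sphere and to
the signal used by the controller, and this makes the integrand nonpositive.
We need no induction, no bound on the sampled signal, and no safety margin
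between the threshold and the sphere. The only result used without proof is
Carath\'eodory's local existence theorem.

As printed, the theorem of \citet{Lanza24} is false, so we prove a corrected
version. It includes a bound on the initial velocity error, which the
original proof uses tacitly. Its single parameter condition follows from the
printed ones once a missing factor $\lambda$ is restored, and it needs only
half the gain. For nonconvex choices of the design function $\alpha$, one
constant must in addition be read as a maximum. The system class, the
feedback law and the conclusion are retained.

Several ingredients are known. The error variables are those of
\citet{BIR21}. The bounds on $e_1$ and on the drift of $e_2$ are due to
\citet{LDW24}, and we prove them again. Writing the error of a difference
quotient as an integral is standard, see \citet{SF18} and \citet{PJ26}; the
latter also argue by a first exit time. Identity \eqref{eq:mid} is familiar
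from the conservation of quadratic invariants by the midpoint rule
\citep{HLW06}. What we add is its use for the held feedback.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:design}
recalls the controller. Section~\ref{sec:main} states the theorem and
compares it with the original. The counterexamples are given in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The
appendix contains the proof.

\medskip\noindent\textbf{Notation.}
We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $\|\cdot\|$ for
the associated vector and operator norms, and $\|\cdot\|_\infty$ for the
essential supremum norm on $\Rp=[0,\infty)$. The space $W^{k,\infty}$
consists of the functions whose weak derivatives of order $0,\dots,k$ are
essentially bounded. Relations involving weak derivatives or the disturbance
hold almost everywhere.

\section{Problem statement}\label{sec:problem}
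\subsection{System class}
The plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
\ddot y&=f(d,y,\dot y,\eta)+g(d,y,\dot y,\eta)\,u,\\
\dot\eta&=h(\eta,y,\dot y),\qquad \eta(0)=\eta^0\in\R^l,
\end{aligned}
\end{equation}
with $y(t),u(t)\in\R^m$, continuous functions $f,g,h$, and a disturbance
$d\in L^\infty(\Rp,\R^p)$. The remaining initial data are $y(0)$, $\dot y(0)$
and one earlier sample $y(-\tau)$.

\begin{ass}\label{ass:g}
$\ip{v}{g(x)v}>0$ for all arguments $x$ and all $v\in\R^m\setminus\{0\}$.
\end{ass}

\begin{ass}\label{ass:bibs}
For every $c_0>0$ there is $c_1>0$ such that, for every $t\ge0$, the bound
$\|(y,\dot y)\|\le c_0$ on $[0,t]$ implies $\|\eta\|\le c_1$ on $[0,t]$.
\end{ass}

The matrix $g$ need not be symmetric. Assumption~\ref{ass:bibs} is
bounded-input bounded-state stability of the internal dynamics, applied to
signals extended by zero after time $t$. For a solution we require
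$(y,\dot y,\eta)$ to be locally absolutely continuous. By Carath\'eodory's
theorem \citep[\S10]{Walter98}, system \eqref{eq:sys} with a constant input
has a local solution from every initial time and state. Uniqueness is not
needed.

\subsection{Control objective}
Let $y_\rf\in W^{2,\infty}(\Rp,\R^m)$ be given, together with a value
$y_\rf(-\tau)$, and put $e:=y-y_\rf$. The funnel is described by a function
$\vp\in W^{1,\infty}(\Rp,\R)$ with $\pmin:=\inf\vp>0$. The objective is
\begin{equation}\label{eq:goal}
\vp(t)\|e(t)\|<1\qquad\text{for all }t\ge0 .
\end{equation}
We abbreviate $\pM:=\|\vp\|_\infty$ and $\mu:=\|\dot\vp/\vp\|_\infty$.

\section{Controller design}\label{sec:design}
\subsection{Preliminary calculations}
Fix a continuously differentiable bijection $\alpha:[0,1)\to[1,\infty)$, for
instance $\alpha(s)=1/(1-s)$. Such a function is increasing. For $\|x\|<1$
let $\gamma(x):=\alpha(\|x\|^2)x$, and define
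\[
e_1:=\vp e,\qquad e_2:=\vp\dot e+\gamma(e_1).
\]
Let $\xi\in(0,1)$ be the solution of $\alpha(\xi^2)\xi=1+\mu$.

Suppose that a trajectory of \eqref{eq:sys} satisfies $\|e_1\|\le\xi$ and
$\|e_2\|\le1$ on $[0,t]$. Then $\|e\|\le1/\pmin$ and
$\|\dot e\|\le(2+\mu)/\pmin$ there. By Assumption~\ref{ass:bibs},
$(d,y,\dot y,\eta)$ remains in a compact set that depends neither on $t$ nor
on the input. Continuity and Assumption~\ref{ass:g} thus give constants
$\fM,\gM,\gm>0$ such that
\begin{equation}\label{eq:bounds}
\|f\|\le\fM,\qquad\|g\|\le\gM,\qquad
\ip{v}{gv}\ge\gm\|v\|^2\quad(v\in\R^m)
\end{equation}
on $[0,t]$ along all these trajectories. Any constants with this property may
be used.

\subsection{Design parameters}
Set
\begin{equation}\label{eq:kappa0}
\begin{aligned}
\ell&:=\max_{0\le s\le\xi^2}\big(\alpha(s)+2s\alpha'(s)\big),\\
\kappa_0&:=\mu(2+\mu)+\pM\big(\fM+\|\ddot y_\rf\|_\infty\big)+2(1+\mu)\ell .
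\end{aligned}
\end{equation}
For a gain $\beta>0$ and a threshold $\lambda\in(0,1)$, let
\[
b:=\beta\pM\gM,\qquad c:=\beta\pmin\gm,\qquad L:=\kappa_0+b/\lambda .
\]
Note that $c\le b$. Our only condition on $\beta$, $\lambda$ and the sampling
time $\tau$ is
\begin{equation}\label{eq:tau}
0<\tau\le\frac{c-\kappa_0}{(b+c/2)\,L}.
\end{equation}
It can be met whenever $\beta>\kappa_0/(\pmin\gm)$.

\subsection{The sample-and-hold feedback}
At the times $t_k:=k\tau$, $k=0,1,\dots$, the controller of \citet{Lanza24}
computes
\[
E_k:=\vp(t_k)\,\frac{e(t_k)-e(t_k-\tau)}{\tau}+\gamma(e_1(t_k)),
\]
and for $t\in[t_k,t_{k+1})$ it applies
\begin{equation}\label{eq:zoh}
u(t)=-\beta\rho_kE_k,\qquad
\rho_k:=\begin{cases}1,&\|E_k\|<\lambda,\\
\|E_k\|^{-2},&\|E_k\|\ge\lambda.\end{cases}
\end{equation}
In both cases $\|u\|\le\beta/\lambda$.

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
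Let system \eqref{eq:sys} satisfy Assumptions~\ref{ass:g} and~\ref{ass:bibs},
let $y_\rf$, $\vp$, $\alpha$ be as above, and let $\beta,\lambda,\tau$
satisfy \eqref{eq:tau}. Suppose that $e(-\tau)=e(0)=0$ and
\begin{equation}\label{eq:init}
\vp(0)\|\dot e(0)\|+\tau\kappa_0<1 .
\end{equation}
Then the closed loop \eqref{eq:sys}, \eqref{eq:zoh} has a solution. Every
maximal solution is defined on $\Rp$ and satisfies
\[
\|e_1(t)\|\le\xi<1,\qquad\|e_2(t)\|<1\qquad\text{for all }t\ge0 .
\]
In particular, objective \eqref{eq:goal} is achieved.
\end{theorem}

The proof is given in the appendix. The rest of this section relates the
hypotheses to those of \citet{Lanza24}. In our notation, that paper requires
$\beta\ge2\pM\kappa_0/\gm$ and
\begin{equation}\label{eq:old}
0<\tau\le\min\left\{\frac{c-2\kappa_0}{\pM^2\tilde F\hat E},\
\frac{\kappa_0}{\kappa_1^2},\
\frac{1-\lambda}{\pM(\tilde F+\gM\lambda)+\kappa_0}\right\},
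\end{equation}
where $\kappa_1=\kappa_0+b$, $\tilde F=(\fM+b/\lambda)/2$ and
$\hat E=\pM^2(2+\mu)+1+\mu$. The first entry forces $c>2\kappa_0$. The
constant $\kappa_0$ used there is \eqref{eq:kappa0}, with the maximum in
$\ell$ replaced by the value at $s=\xi^2$. The two agree for convex $\alpha$,
including $1/(1-s)$. For general $\alpha$ it is the maximum that bounds the
derivative of $\gamma$.

The original proof uses the estimate $\|\dot e_2\|\le\kappa_1$. However, the
input can be as large as $\beta/\lambda$, which gives only
$\|\dot e_2\|\le L$. Example~\ref{ex:lambda} shows that \eqref{eq:old} is
indeed insufficient. The missing factor may be restored in $\kappa_1$, in the
sampling time, or in the gain. Theorem~\ref{thm:main} covers all three
choices.

\begin{corollary}\label{cor:old}
Theorem~\ref{thm:main} remains true if \eqref{eq:tau} is replaced by any one
of the following conditions:
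\begin{enumerate}[label=\textup{(\alph*)}]
\item $c\ge2\kappa_0$ and $0<\tau\le\kappa_0/L^2$;
\item $c\ge2\kappa_0$ and $0<\tau\le\lambda\kappa_0/\kappa_1^2$;
\item $c\ge2\kappa_0/\lambda$ and $0<\tau\le\kappa_0/\kappa_1^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\kappa_1\le L\le\kappa_1/\lambda$, each condition gives
$\tau L\le c/(2\kappa_1)$. This implies \eqref{eq:tau}, because
$2\kappa_1(c-\kappa_0)-c(b+c/2)=(c-2\kappa_0)(\kappa_1-c/2)\ge0$.
\end{proof}

After any of these corrections, the first and third entries of \eqref{eq:old}
are therefore superfluous as bounds on $\tau$. By (c), the printed bound
needs no change when $c\ge2\kappa_0/\lambda$.

\begin{remark}
Condition \eqref{eq:init} is absent from the original statement, but it is
weaker than what the original proof uses. Step~2.a of that proof relies on
$\|e_2(0)\|\le\|E_0\|+\tau\pM\tilde F$. Since $E_0=0$ and
$e_2(0)=\vp(0)\dot e(0)$, this estimate and the third entry of \eqref{eq:old}
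imply \eqref{eq:init}. Moreover, \eqref{eq:tau} gives $\tau\kappa_0<2/3$.
Hence \eqref{eq:init} holds whenever $\vp(0)\|\dot e(0)\|\le1/3$, in
particular when $\dot y(0)=\dot y_\rf(0)$.
\end{remark}

\section{Examples}\label{sec:examples}
We show that neither correction can be omitted. Consider the scalar plant
\[
\ddot y=20+u,\qquad\dot\eta=-\eta,
\]
with $y_\rf\equiv0$, $\vp\equiv1$, $\alpha(s)=1/(1-s)$ and $y(-\tau)=y(0)=0$.
Take $\fM=20$, $\gM=\gm=1$ and $\beta=60$. Then $\xi=(\sqrt5-1)/2$,
$\kappa_0=25+\sqrt5$, $\hat E=3$ and $b=c=\beta>2\kappa_0$.

\begin{example}[Initial velocity]
Whatever $\lambda$ and $\tau$ are, $E_0=0$. Hence $y(t)=\dot y(0)t+10t^2$ on
$[0,\tau)$. If $\dot y(0)>1/\tau$, the output leaves the funnel before the
controller acts.
\end{example}

\begin{example}[Threshold]\label{ex:lambda}
Let the plant start at rest, choose $\lambda=40\tau$, and let $\tau\to0$.
Then $\tau\tilde F\to3/4$, so that
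\[
\tau\tilde F\hat E\to\tfrac94<10-2\sqrt5=c-2\kappa_0,\qquad
\tau(\tilde F+\lambda+\kappa_0)+\lambda\to\tfrac34<1 .
\]
As $\kappa_0/\kappa_1^2$ is fixed, \eqref{eq:old} holds for all small $\tau$.

While $|E_k|<\lambda$, the input is $O(\tau)$ and $\ddot y=20+O(\tau)$.
Starting from $E_0=0$, we find successively
\[
E_1=10\tau+O(\tau^2),\qquad E_2=30\tau+O(\tau^2),\qquad
E_3=50\tau+O(\tau^2).
\]
The threshold is thus first exceeded at $t_3$, and on $[t_3,t_4)$ the input
is $-60/E_3=-6/(5\tau)+O(1)$. It follows that $y(t_4)=O(\tau)$ and
\[
e_2(t_4)=-\tfrac65+O(\tau).
\]
For small $\tau$ this contradicts the conclusion $\|e_2\|\le1$ of the
original theorem, although all its hypotheses and \eqref{eq:init} hold.

For the same data, $\tau=\lambda/170$ satisfies \eqref{eq:tau} when $\lambda$
is small, whereas $\tau=\lambda/40$ has just been seen to fail. So
\eqref{eq:tau} has the correct order as $\lambda\to0$.
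\end{example}

\section{Conclusion and outlook}\label{sec:conclusion}
For a start on the reference that satisfies \eqref{eq:init}, feasibility of
the controller \eqref{eq:zoh} follows from condition \eqref{eq:tau} and one
application of the midpoint identity. The constants in \eqref{eq:tau} are not
claimed to be optimal. Some parameters that satisfy \eqref{eq:old} but not
\eqref{eq:tau} are infeasible by Example~\ref{ex:lambda}, and we have not
classified the others. Step~2 of the proof uses the difference quotient only
through its error bound and the value $E_0=0$. It may therefore be of use for
higher relative degree, which we have not treated.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We have $E_0=0$, $e_1(0)=0$ and $\|e_2(0)\|=\vp(0)\|\dot e(0)\|<1$. A local
solution exists by Carath\'eodory's theorem. Take any maximal solution, and
let $T\in(0,\infty]$ be the supremum of all $t$ such that it is defined and
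satisfies $\|e_1\|<1$ and $\|e_2\|<1$ on $[0,t]$.

\medskip\noindent\emph{Step 1: estimates on $[0,T)$.}
By the definition of $e_2$,
\[
\dot e_1=\tfrac{\dot\vp}{\vp}\,e_1+e_2-\gamma(e_1).
\]
Wherever $\|e_1\|>\xi$, this gives
$\ip{e_1}{\dot e_1}\le\|e_1\|\big(\mu+1-\alpha(\|e_1\|^2)\|e_1\|\big)<0$.
Since $e_1(0)=0$, it follows that $\|e_1\|\le\xi$. Hence \eqref{eq:bounds}
applies, $\|\gamma(e_1)\|\le1+\mu$, and $\|\dot e_1\|\le2(1+\mu)$. Next,
\[
\dot e_2=J+\vp gu,\qquad
J:=\tfrac{\dot\vp}{\vp}\big(e_2-\gamma(e_1)\big)
+\vp\,(f-\ddot y_\rf)+\gamma'(e_1)\dot e_1 .
\]
The Jacobian $\gamma'(x)=\alpha(\|x\|^2)I+2\alpha'(\|x\|^2)xx^\top$ has norm
at most $\ell$ for $\|x\|\le\xi$. So the three terms of $J$ are bounded by
the three terms of $\kappa_0$ in \eqref{eq:kappa0}. With
$\|u\|\le\beta/\lambda$ and $\ddot e=f-\ddot y_\rf+gu$, we obtain
\begin{equation}\label{eq:lip}
\|J\|\le\kappa_0,\qquad\|\dot e_2\|\le L,\qquad\pM\|\ddot e\|\le L .
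\end{equation}
Put $\delta:=\tau L$. For $0<t_k<T$, the last bound yields
\begin{equation}\label{eq:dq}
\|e_2(t_k)-E_k\|
=\frac{\vp(t_k)}{\tau}\left\|\int_{t_k-\tau}^{t_k}
\big(\dot e(t_k)-\dot e(s)\big)\,\mathrm ds\right\|\le\frac\delta2 .
\end{equation}

\medskip\noindent\emph{Step 2: $T=\infty$.}
Suppose that $T<\infty$. The state and its derivative are bounded on $[0,T)$,
so the state has a limit at $T$, at which $\|e_1\|\le\xi<1$. The feedback is
then defined at $T$, and the maximal solution continues beyond $T$. By the
definition of $T$, we must have $\|e_2(T)\|=1$.

Let $t_k<T\le t_{k+1}$. If $k=0$, then $u=0$ on $[0,T)$, and \eqref{eq:init}
gives $\|e_2(T)\|\le\|e_2(0)\|+\tau\kappa_0<1$. Hence $k\ge1$. By
\eqref{eq:lip}, the midpoint
\[
z:=\tfrac12\big(e_2(t_k)+e_2(T)\big)
\]
lies within $\delta/2$ of both $e_2(t_k)$ and $e_2(T)$. Together with
\eqref{eq:dq}, this shows
\[
1-\delta/2\le\|z\|\le1,\qquad\|z-E_k\|\le\delta .
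\]
On $(t_k,T)$ we have $\dot e_2=J-\rho_kGE_k$, where $G:=\beta\vp g$ satisfies
$\|G\|\le b$ and $\ip{v}{Gv}\ge c\|v\|^2$. Condition \eqref{eq:tau} says that
$c(1-\delta/2)-b\delta\ge\kappa_0$. If $\|E_k\|\le1$, then $\rho_k\ge1$, and
writing $E_k=z+(E_k-z)$ gives
\[
\rho_k\ip{z}{GE_k}\ge\rho_k\big(c\|z\|-b\delta\big)\|z\|\ge\kappa_0\|z\| .
\]
If $\|E_k\|>1$, then $\rho_k=\|E_k\|^{-2}$, and writing $z=E_k+(z-E_k)$ gives
\[
\rho_k\ip{z}{GE_k}\ge c-b\delta\ge\kappa_0\|z\| .
\]
Since $\ip{z}{J}\le\kappa_0\|z\|$, in either case $\ip{z}{\dot e_2}\le0$ on
$(t_k,T)$. Therefore
\[
0<\|e_2(T)\|^2-\|e_2(t_k)\|^2=2\ip{z}{e_2(T)-e_2(t_k)}
=2\int_{t_k}^T\ip{z}{\dot e_2(t)}\,\mathrm dt\le0,
\]
a contradiction. Thus $T=\infty$, and Step~1 gives $\|e_1\|\le\xi$ on $\Rp$.
\end{proof}

\end{document}
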